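# Minimax Regret for Nash Q-learning with Linear Function Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nash Q-learning seeks an equilibrium of a general-sum Markov game by solving a static game at every state. With linear function approximation in dimension $d$, its best known regret over $K$ episodes of length $H$ is $\tilde O(\sqrt{d^3H^5K})$. We give a Nash Q-learning algorithm with regret $\tilde O(dH^{7/4}\sqrt K)$, plus a term that is polynomial in the problem parameters and polylogarithmic in $K$. The leading term depends only logarithmically on the number of agents. We also prove a lower bound that matches it up to logarithmic factors, using games with known rewards and at most $H^2$ agents. General-sum linear Markov games are therefore statistically harder than their single-agent and two-player zero-sum counterparts, for which the optimal rate is $dH^{3/2}\sqrt K$.

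## 1 Introduction

In multi-agent reinforcement learning (MARL), agents with different objectives act in a common unknown environment. The standard model is the general-sum Markov game (MG), and a classical method for learning its Nash equilibria is *Nash Q-learning* (Hu and Wellman, 2003). The method keeps one Q-function per agent. At each state, the agents play an equilibrium of the *stage game* whose payoffs are these Q-functions.

The original analysis was asymptotic. Liu et al. (2021) obtained finite-sample guarantees for tabular games. Cisneros-Velarde and Koyejo (2023) turned to linear function approximation, which accommodates large or continuous state spaces, and gave the regret bound $\tilde O(\sqrt{d^3H^5K})$ for their algorithm NQOVI. They left the question of minimax optimality open.

For linear Markov decision processes (MDPs), the optimal rate is now known to be $dH^{3/2}\sqrt K$ (He et al., 2023; Agarwal et al., 2023). Li et al. (2026) recently attained the same rate in two-player zero-sum linear MGs. These analyses compare the estimated value functions with one fixed function, the optimal or minimax value. A general-sum game has no such reference, since its approximate equilibria can have very different values. This leads to our question:

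*What is the optimal regret for learning Nash equilibria in general-sum linear Markov games?*

We show that it is $dH^{7/4}\sqrt K$ up to logarithmic factors, when $d$ and $K$ are large and the number of agents may grow with $H$.

**Contributions.**

- We propose *Nash Q-learning with next-state weighting* (NQNSW) and bound its regret by $\tilde O(dH^{7/4}\sqrt K)$ plus a lower-order term. The leading term improves on NQOVI by a factor $d^{1/2}H^{3/4}$.
- We introduce a regression whose weights depend on the *next* state, together with a potential inequality for it. It exploits small variances even when the value functions change arbitrarily between updates.
- We prove the lower bound $\tilde\Omega(dH^{7/4}\sqrt K)$. The corresponding bound on the equilibrium gap holds even for algorithms that explore freely and are judged only on their final policy.

### 1.1 Related Works

**Multi-agent RL.** Xie et al. (2020) obtained regret $\tilde O(d^{3/2}H^2\sqrt K)$ in zero-sum linear MGs, and Li et al. (2026) improved this to $\tilde O(dH^{3/2}\sqrt K+d^6H^5)$. For general-sum linear MGs, the closest work is Cisneros-Velarde and Koyejo (2023). Zheng and Lin (2025) and Gonzales et al. (2026) study robust and risk-sensitive variants; the former point out that variance-weighted regression is hard to transfer to games. Xiong et al. (2023) treat general function classes, with regret polynomial in the number of agents. Cui et al. (2023) study a different model, in which each agent has its own features.

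**Linear function approximation in RL.** We use optimistic least-squares value iteration (Jin et al., 2020), infrequent policy changes (Abbasi-Yadkori et al., 2011), and the total-variance argument (Azar et al., 2017). Weighting an observation by its variance and its uncertainty comes from Zhou et al. (2021) and He et al. (2023). Those weights are functions of the current state and action.

**Adaptive data analysis.** Our algorithm reads its data through adaptively chosen statistical queries (Dwork et al., 2015). Guarantees in which adaptivity costs only an additive term are studied by Gribelyuk et al. (2026). We need a variance-sensitive version for adaptively collected episodes, and prove it in Appendix A as a tool. The proof combines the description-length argument of Dwork et al. (2015) with mistake-driven updates in the spirit of Hardt and Rothblum (2010).

Section 2 describes the model. Section 3 presents the algorithm and the theorems, Section 4 outlines the proofs, and Section 5 concludes. Complete proofs are in the Appendix.

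### 1.2 Notation

We write $[k]=\{1,\dots,k\}$ and $\|v\|_A=\sqrt{v^\top Av}$. Unmarked norms are Euclidean or operator norms, and $\preceq$ is the semidefinite order. The letter $C$ denotes absolute constants. The symbols $\tilde O$ and $\tilde\Omega$ omit polylogarithmic factors.

## 2 Preliminaries

An episodic MG has $n$ agents, a standard Borel state space $\mathcal S$, finite action sets with product $\mathcal A=\mathcal A_1\times\dots\times\mathcal A_n$, and horizon $H\ge2$. Its transition kernels are $\mathcal P_h$, and its deterministic rewards are $r^i_h:\mathcal S\times\mathcal A\to[0,1]$. Every episode starts at $s_o$.

Policies are Markov product policies. We write $V^{i,\pi}_h$ for the value function of agent $i$, and $\mathbb P_hf(x,a)=\int f(y)\,\mathcal P_h(dy\mid x,a)$.

**Linear Markov games.** There is a known map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, with $d\ge2$ and $\|\phi\|\le1$, such that
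$$\mathcal P_h(dy\mid x,a)=\phi(x,a)^\top\mu_h(dy),\qquad r_h^i(x,a)=\phi(x,a)^\top\theta_h^i .$$
The vector measures $\mu_h$ and the vectors $\theta^i_h$ are unknown. As in Cisneros-Velarde and Koyejo (2023), they satisfy $\int\|\mu_h(dy)\|\le\sqrt d$ and $\|\theta_h^i\|\le\sqrt d$.

**Performance metric.** In episode $k$, the learner executes a policy $\pi^k$ and observes the states, actions and rewards. Define
$$\operatorname{Gap}(\pi)=\max_{i\in[n]}\sup_{\pi_i'}\Big(V_1^{i,\pi_i',\pi_{-i}}(s_o)-V_1^{i,\pi}(s_o)\Big),\qquad \operatorname{Regret}(K)=\sum_{k=1}^K\operatorname{Gap}(\pi^k).$$
A policy is an $\epsilon$-Nash equilibrium if its gap is at most $\epsilon$.

**Static games.** We fix a measurable rule that selects a mixed Nash equilibrium of each finite game, such as the lexicographically smallest one. No continuity is required.

## 3 Nash Q-learning and its analysis

NQNSW groups episodes into *rounds* of $L+1$ episodes, where $L$ is logarithmic. It groups rounds into *epochs*: epoch $e$ executes one policy $\pi^e$ for $N_e$ rounds.

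The algorithm accesses its data only through *queries*. For a bounded function $g$ of a trajectory, put $\nu_e(g)=N_e\,\mathbb E_{\pi^e}[g]$. A query specifies a function $g_e$ for each epoch played so far and asks for $\nu(g)=\sum_e\nu_e(g_e)$. Lemma A.1 answers $q$ adaptively chosen queries with values $\hat\nu(g)$ that satisfy, with probability at least $1-\delta$,
$$|\hat\nu(g)-\nu(g)|\le\kappa\Big(\sqrt{\nu(g^2)}+q\|g\|_\infty\Big),\tag{1}$$
where $\kappa$ is polylogarithmic. Vectors and matrices are queried entry by entry.

Two regression routines use the data of earlier epochs. $\operatorname{Reg}$ is a weighted ridge regression. $\operatorname{Est}$ uses weights $\omega(y)$ and a design matrix $M(y)$ that depend on the next state $y$; it returns an estimate and a confidence matrix. Appendix B defines both routines and the parameters $q$ and $\gamma$. Below, $c$ ranges over $\{0,\dots,H\}$ and serves to center the value functions.

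**Algorithm 1 (NQNSW).** Set $\lambda=H^{-2}$ and $\beta=20\kappa\sqrt d$. For epochs $e=1,2,\dots$:

1. *Design matrices.* For each $h$, set
$$\Lambda_{e,h}=\lambda I+\sum_{e'<e}\sum_c\hat\Sigma_{e',c,h},\qquad M_{e,h}(y)=\lambda I+\sum_{e'<e}\sum_c\omega_{e',c,h}(y)\hat\Sigma_{e',c,h}.$$
Let $\psi_h=\Lambda_{e,h}^{-1/2}\phi$ and $\alpha_h^0=(1+\|\psi_h\|^2/\gamma^2)^{-1}$.

2. *Planning.* Set $V^i_{H+1}=0$. For $h=H,\dots,1$ and each agent $i$, compute $\hat r=\operatorname{Reg}(r_h^i)$ and $(\hat u_c,\Gamma_c)=\operatorname{Est}(V_{h+1}^i-c)$. Set
$$b^i_{h,c}=\beta\|\psi_h\|_{\Gamma_c},\qquad Q_h^i=\min\Big\{H-h+1,\ \min_c\big[c+\psi_h^\top(\hat r+\hat u_c)+b^i_{h,c}\big]\Big\}.$$
Let $\pi_h^e(x)$ be the selected equilibrium of $(Q_h^i(x,\cdot))_{i\in[n]}$, and let $V_h^i(x)=\mathbb E_{a\sim\pi_h^e(x)}Q_h^i(x,a)$.

3. *Play.* Execute $\pi^e$. After $1,2,4,\dots$ rounds, query $\nu_e(\sum_h\alpha_h^0\|\psi_h\|^2)$. End the epoch when the answer reaches $1/(7H)$ or the episodes run out.

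4. *Choice of an agent.* Let $i_e$ maximize $\hat\nu_e(g^i)$, where
$$g^i=\sum_h\min\big\{H,\ 2b^i_{h,\lfloor V_h^i(x_h)\rfloor}(x_h,a_h)\big\}.$$

5. *Weights.* For each $h$, put $W_{e,h}=V_{h+1}^{i_e}$ and $c_{e,h}(x)=\lfloor V_h^{i_e}(x)\rfloor$. Compute $\hat v_c=\operatorname{Reg}((W_{e,h}-c)^2/H^2)$. Let $\bar v(x,a)$ be $H^2(\psi_h^\top\hat v_{c_{e,h}(x)}+\beta\|\psi_h\|)$, clipped to $[0,H^2]$. Set
$$\alpha_{e,h}=\frac{\alpha_h^0}{1+\bar v/H},\qquad \omega_{e,c,h}(y)=1+\frac{(W_{e,h}(y)-c)^2}{H^{3/2}}.$$
Query $\nu_e(\alpha_{e,h}\mathbf 1\{c_{e,h}=c\}\psi_h\psi_h^\top)$. Project the answer onto the positive semidefinite cone and multiply it on both sides by $\Lambda_{e,h}^{1/2}$ to obtain $\hat\Sigma_{e,c,h}$.

**Remark 3.1 (Information and computation).** Like NQOVI, the algorithm is centralized and must solve general-sum stage games. Our claims concern its statistical efficiency. Every episode it plays is counted in the regret.

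Our main results follow.

**Theorem 3.1 (Performance of NQNSW).** *Let $\delta\in(0,1)$ and $\iota=\log(ndHK/\delta)$. In every linear MG, with probability at least $1-\delta$, NQNSW satisfies*
$$\operatorname{Regret}(K)\le C\,dH^{7/4}\sqrt K\,\iota^3+(ndH\iota)^C .$$

**Theorem 3.2 (Lower bound).** *There are absolute constants $H_0,c_1>0$ with the following property. Let $H\ge H_0$, $d\ge H^3$ and $K\ge d^2H^{24}$. There is a distribution over linear MGs with $n\le H^2$ agents, a common feature map and common known rewards, such that any policy $\hat\pi$ computed from at most $K$ episodes satisfies*
$$\Pr\left(\operatorname{Gap}(\hat\pi)\ge\frac{c_1\,dH^{7/4}}{\sqrt K\log^{5/2}H}\right)\ge\frac12 .$$
*Consequently, every algorithm has expected regret at least $\frac{c_1}{2}dH^{7/4}\sqrt K/\log^{5/2}H$ on one of these games.*

**Sample efficiency.** The average gap is at most $\epsilon$ after $\tilde O(d^2H^{7/2}/\epsilon^2+\operatorname{poly}(n,d,H)/\epsilon)$ episodes. By Theorem 3.2, the first term cannot be improved in general.

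**Dependence on the number of agents.** The leading term involves $n$ only through $\iota$, and neither term involves the sizes of the action sets. The additive term is polynomial in $n$, and we have not optimized its degree.

**Comparison with NQOVI.** Theorem 3.1 improves on $\tilde O(\sqrt{d^3H^5K})$ once $K$ exceeds a polynomial in $n$, $d$, $H$ and $\log(1/\delta)$. The covering lemma of Cisneros-Velarde and Koyejo (2023) holds the opponents' policy fixed, whereas the algorithm computes that policy from the data. Our analysis does not cover a class of value functions, so this dependence causes no difficulty.

**Comparison with single-agent RL and zero-sum games.** Take $d$ and $K$ to be sufficiently large polynomials in $H$. Theorem 3.2 then exceeds the upper bounds of He et al. (2023) and Li et al. (2026) by a factor $H^{1/4}/\operatorname{polylog}H$. No algorithm extends their rate to all general-sum games.

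## 4 Proving the main results

The upper bound rests on two lemmas. Both hold on the event that all answers satisfy (1). Write $b_{e,h}(x,a)$ for the epoch-$e$ bonus $b^{i_e}_{h,c}(x,a)$ at $c=c_{e,h}(x)$.

**Lemma 4.1 (Optimism).** *In every epoch, for all $i,h,c$,*
$$0\le Q_h^i-r_h^i-\mathbb P_hV_{h+1}^i\le\min\{H,2b^i_{h,c}\}.$$
*Moreover, $N_e\operatorname{Gap}(\pi^e)\le\max_i\nu_e(g^i)$.*

**Lemma 4.2 (Next-state potential).** *For every $h$,*
$$\sum_e\nu_e(\alpha_{e,h}b_{e,h}^2)\le67\,\beta^2H^{3/2}d\,\iota .$$

**The role of the two lemmas.** Lemma 4.1 holds with a radius $\beta$ of order $\sqrt d$, because (1) moves the cost of data reuse into a lower-order term. Lemma 4.2 replaces the factor $H^2$ of unweighted regression by $H^{3/2}$. Its proof telescopes $M_{e,h}(y)^{-1}$ separately for each next state $y$, so it needs no relation between the value functions of different epochs.

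### 4.1 Proof sketch of Theorem 3.1

By Lemma 4.1 and the choice of $i_e$, it suffices to bound $\sum_{e,h}\nu_e(\min\{H,2b_{e,h}\})$. Steps with $\|\psi_h\|>\gamma$ contribute only to the additive term.

The optimistic values have total conditional variance $O(H^2)$ per episode. Hence the weights of the remaining steps satisfy $\sum_{e,h}\nu_e(1/\alpha_{e,h})=O(HK)$. Cauchy–Schwarz and Lemma 4.2 bound their contribution by
$$\tilde O\Big(\sqrt{HK}\cdot\sqrt{H\cdot d^2H^{3/2}}\Big)=\tilde O\big(dH^{7/4}\sqrt K\big).$$

### 4.2 Proof sketch of Theorem 3.2

The hard game has $\Theta(H)$ blocks. Each contains about $m\asymp\sqrt H$ linear bandit problems. An episode can concentrate on only a few problems per block, and it learns about the others $m$ times more slowly.

Auxiliary agents use the policy of later blocks to decide which problems matter in earlier blocks. We arrange that every approximate equilibrium reveals the end of a hidden chain of $\tilde\Omega(m)$ keys. Each key is encoded in the solutions of the problems named by the previous key, so the chain must be learned in order. This multiplies the usual sample complexity $d^2H^3/\epsilon^2$ by $\tilde\Omega(\sqrt H)$.

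The construction draws on linear bandit lower bounds (Dani et al., 2008), pointer chasing (Nisan and Wigderson, 1993), comparison gadgets with shifted thresholds (Daskalakis et al., 2009), and the inner-product extractor (Chor and Goldreich, 1988).

## 5 Conclusion

We determined the leading term of the minimax Nash regret in general-sum linear MGs, and showed that a form of Nash Q-learning attains it. The horizon exponent is $7/4$, compared with $3/2$ for MDPs and zero-sum games.

Our lower bound uses a number of agents that grows with $H$. We do not know whether a fixed number of agents already forces the exponent $7/4$. Reducing the additive term in Theorem 3.1, and in particular its dependence on $n$, is also open.

# Appendix

Symbols introduced within an appendix are local to it.

## A Auxiliary results

**Lemma A.1 (Answering adaptive queries).** *Suppose that $\chi:=\log(20qK/\delta)\le q$, and let $L=\lceil\log_2q\rceil+1$. Consider a learner that plays at most $K$ rounds of $L+1$ episodes, with one policy per round, and asks at most $q$ queries. Suppose that all its decisions are deterministic functions of the previous answers. Then the queries can be answered so that, with probability at least $1-\delta$, they all satisfy (1) with $\kappa=C\chi^2$.*

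*Proof.* Episode $\ell\in\{0,\dots,L\}$ of round $\tau$ is a measurable function of its policy and a seed $U_\tau^\ell$, where the seeds are i.i.d. Call $(U^\ell_\tau)_\tau$ *sample $\ell$*. A query is then a family $(g_\tau)$ of functions of a seed. It is determined by the previous answers and vanishes on rounds not yet played. We have $\nu(g)=\sum_\tau\mathbb E g_\tau(U^0_\tau)$, and $S_\ell(g)=\sum_\tau g_\tau(U_\tau^\ell)$ is observable. By rescaling, assume $\|g\|_\infty=1$.

*The procedure.* Put $D_\ell=S_\ell-S_{\ell-1}$, $\eta=24\chi$ and $f_\ell=2^{L-\ell}$, so that $q\le f_1<2q$. Maintain functions $u_1,\dots,u_L$, initially zero. On receiving $g$, set
$$\sigma=\max\{4q,\lceil S_0(g^2)^{1/2}\rceil\},\qquad \bar g=g/\sigma .$$
At each level $\ell\in[L]$, let $\rho=D_\ell(\bar g)-\eta S_0(u_\ell\bar g)$. While $|\rho|>\eta$ and the level has made fewer than $f_\ell$ updates in total, add $\operatorname{sign}(\rho)\bar g$ to $u_\ell$ and recompute $\rho$. Answer with the integer in $[-K,K]$ nearest to
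$$S_0(g)+\eta\sum_{\ell=1}^LS_0(u_\ell g).\tag{2}$$

We show that no level exhausts its allowance of updates. Since $S_0(\bar g^2)\le1$, an update from $u$ to $u'$ satisfies
$$D_\ell(u')-D_\ell(u)\ge\tfrac\eta2\big(1+S_0(u'^2)-S_0(u^2)\big).$$
After $f_\ell$ updates we would therefore have
$$D_\ell(u_\ell)\ge12\chi\big(S_0(u_\ell^2)+f_\ell\big).\tag{3}$$

*Concentration.* For fixed functions $|u|\le1$ and $0\le v\le b$, each of the inequalities
$$D_\ell(u)\le2\nu(u^2)+t,\qquad \nu(v)\le2S_0(v)+2bt,\qquad S_0(v)\le2\nu(v)+bt\tag{4}$$
fails with probability at most $e^{-t}$. They follow from the exponential Markov inequality, using $e^x\le1+x+x^2$ on $[-1,1]$, and $e^{-x}\le1-x/2$ and $e^x\le1+2x$ on $[0,1]$.

Record a run by its answers, its values of $\sigma$, and the list of updates at each level. An update is specified by a query index and a sign. There are at most $e^{6q\chi}$ records. Each record determines all queries and all final $u_\ell$, and $\|u_\ell\|_\infty\le f_\ell/(4q)\le1/2$. A union bound in (4) with $t=7q\chi$ gives, for all levels and queries,
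$$\nu(u_\ell^2)\le2S_0(u_\ell^2)+2f_\ell\chi,\qquad S_0(g^2)\le2\nu(g^2)+7q\chi .\tag{5}$$
It also gives the case $\ell=1$ of
$$D_\ell(u_\ell)\le2\nu(u_\ell^2)+7f_\ell\chi .\tag{6}$$

For $\ell\ge2$, condition on samples $0,\dots,\ell-2$. The whole run can be reconstructed from these samples and the update lists of levels $\ell-1,\dots,L$. Those lists have total length less than $4f_\ell$. Thus $u_\ell$ belongs to a set of at most $e^{4f_\ell\chi}$ functions, and this set is independent of samples $\ell-1$ and $\ell$. A union bound proves (6) for this level as well.

By (5) and (6), $D_\ell(u_\ell)\le4S_0(u_\ell^2)+11f_\ell\chi$. This excludes (3).

*Accuracy.* Every update loop therefore ends with $|\rho|\le\eta$. By telescoping, (2) is within $L\eta\sigma$ of $S_L(g)$.

Since $f_L=1$, level $L$ makes no update. The queries thus coincide with those of the run in which level $L$ is disabled, and that run is independent of sample $L$. Bernstein's inequality applied to its queries gives $|S_L(g)-\nu(g)|\le\sqrt{2\chi\nu(g^2)}+2\chi$ for all of them.

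Finally, (5) gives $\sigma\le C(\sqrt{\nu(g^2)}+q)$, and $L\eta\le C\chi^2$. This proves (1). The total failure probability is at most $(2L+3q)e^{-\chi}\le\delta$. ∎

## B Proving Theorem 3.1

Set
$$E=\lceil250\,dH^3\iota\rceil,\qquad q=\lceil Cnd^3H^3E^2\iota\rceil,\qquad \gamma=(\kappa q)^{-C_0},$$
with $\kappa$ and $L$ from Lemma A.1. Then $\kappa=O(\iota^2)$ and $L=O(\iota)$.

We write $\mathsf p$ for any quantity bounded by $(\kappa q)^C$, with $C$ independent of $C_0$. Choosing the absolute constant $C_0$ large makes each of the finitely many expressions $\mathsf p\gamma$ below smaller than any required fixed inverse power of $\kappa q$.

Each of the first $E$ epochs uses $O(nH^3Ed^3\iota)$ queries, most of them in $\operatorname{Est}$, so the budget $q$ covers these epochs. If the budget runs out or an operation is undefined, the algorithm stops querying and plays a fixed policy. Lemma A.1 then applies, and we work on its event. The lemmas below, applied by induction on the epoch, show that neither exception occurs on this event. For the analysis we complete the last round, so there are $N=\lceil K/(L+1)\rceil$ rounds.

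We will repeatedly use this consequence of (1):
$$\|g\|_\infty\le\mathsf p\gamma^2\ \text{ and }\ \nu(|g|)\le\mathsf p\quad\Longrightarrow\quad|\hat\nu(g)-\nu(g)|\le\mathsf p\gamma.\tag{7}$$

When $h$ is fixed we omit it, and write $(x,a,y)$ for the transition at that step. A transition of epoch $e$ has weight $\alpha=\alpha_e(x,a)$ and belongs to the *group* $j=(e,c_e(x))$. Put
$$\Sigma_{e,c}=\nu_e(\alpha_e\mathbf 1\{c_e=c\}\phi\phi^\top).$$
Inside the regressions of epoch $e$, we write $\Lambda=\Lambda_e$, $M=M_e$ and $\psi=\Lambda^{-1/2}\phi$, and $\nu$ sums over the earlier epochs. Since $\Lambda_e$ increases with $e$, all transitions involved satisfy
$$\alpha\le1,\qquad \alpha\|\psi\|^2\le\gamma^2.\tag{8}$$

### B.1 Preliminary technical results

**Lemma B.1 (Epochs and design matrices).** *Let $\vartheta=1/(14H)$. There are at most $E$ epochs, and each satisfies $\nu_e(\sum_h\alpha^0_h\|\psi_h\|^2)\le6\vartheta$. At each step,*
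$$-\mathsf p\gamma\Lambda_e\preceq\hat\Sigma_{e,c}-\Sigma_{e,c}\preceq\mathsf p\gamma\Lambda_e,\qquad \sum_c\operatorname{tr}(\Lambda_e^{-1}\hat\Sigma_{e,c})\le7\vartheta,\tag{9}$$
$$\tfrac78\Lambda_e\preceq\lambda I+\sum_{e'<e}\sum_c\Sigma_{e',c}\preceq\tfrac98\Lambda_e,\qquad \sum_{e,c}\operatorname{tr}(\Lambda_e^{-1}\Sigma_{e,c})\le5d\iota .\tag{10}$$

*Proof.* The quantity queried in step 3 is at most $H\gamma^2$ after one round, and it doubles between checks. As long as it is at most $6\vartheta$, its estimate has error at most $\vartheta$ by (7). If the epoch continues past a check, the estimate is below $2\vartheta$, so the true value is below $3\vartheta$. Hence the true value never exceeds $6\vartheta$, and it is at least $\vartheta$ when the stopping test is met.

Now (7) applies to the queries in step 5. Projection onto the semidefinite cone does not increase the Frobenius error, so (9) follows. Summing over at most $E(H+1)$ groups gives the first part of (10) for the first $E$ epochs. In particular, $\|\Lambda_e\|\le2K$.

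If $S\succeq0$ and $\operatorname{tr}S\le1$, then $\operatorname{tr}S\le2\log\det(I+S)$. Therefore
$$\sum_{e,c}\operatorname{tr}(\Lambda_e^{-1}\hat\Sigma_{e,c})\le2d\log(2KH^2)\le4d\iota,$$
which gives the second part of (10).

Since $\alpha_{e,h}\ge\alpha_h^0/(2H)$, an epoch that meets the stopping test contributes at least $\vartheta/(4H)$ to the total of these sums over $h$. There are at most $224\,dH^3\iota<E$ such epochs. ∎

**The routine $\operatorname{Reg}$.** Let $Y$ be an observed reward, or a function of $y$ bounded by $1$ in absolute value. Starting from $u=0$, repeat
$$u\leftarrow u-\lambda\Lambda^{-1}u+\hat\nu\big(\alpha\psi\,(Y-\psi^\top u)\big)$$
for $\lceil\log_2(2K)\rceil$ iterations, and return $u$.

**Lemma B.2 (Ridge regression).** *Write $\mathbb E[Y\mid x,a]=\phi^\top w$, where $w=\theta^i_h$ or $w=\int Y\,d\mu$. Then $\|\operatorname{Reg}(Y)-\Lambda^{1/2}w\|\le15\kappa\sqrt d$.*

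*Proof.* Let $u^*=\Lambda^{1/2}w$ and $\varepsilon=\|u-u^*\|$. With exact answers, the next error vector would be
$$\big(I-\lambda\Lambda^{-1}-\nu(\alpha\psi\psi^\top)\big)(u-u^*)-\lambda\Lambda^{-1/2}w .$$
By (10) and $\|w\|\le\sqrt d$, its norm is at most $\varepsilon/8+\sqrt d$.

By (8), $\sqrt\alpha\,|Y-\psi^\top u|\le2+\gamma\varepsilon$. Each queried coordinate $g$ thus satisfies $\nu(g^2)\le\frac98(2+\gamma\varepsilon)^2$ and $\|g\|_\infty\le\gamma(2+\gamma\varepsilon)$. By (1), its error is at most $3\kappa(2+\gamma\varepsilon)$.

The next error is therefore at most $\varepsilon/2+7\kappa\sqrt d$. The initial error is at most $\sqrt{2Kd}$, and the claim follows. ∎

**The routine $\operatorname{Est}$.** Let $f:\mathcal S\to[-H,H]$. For each earlier group $j$ and each matrix $S$, define
$$A_j(y)=f(y)\,\omega_j(y)\,\Lambda^{1/2}M(y)^{-1}\Lambda^{1/2},\qquad T_j[S]=\int A_j(y)\,S\,\Lambda^{1/2}\mu(dy).$$
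Since $M\succeq\Lambda$ and $\omega_j\le2H$, we have $\|A_j(y)\|\le2H^2$.

The coefficients of the linear map $T_j$ are the coordinates of the vectors $\Lambda^{1/2}\int(A_j)_{kl}\,d\mu$. Estimate each of these vectors by $2H^2\operatorname{Reg}((A_j)_{kl}/(2H^2))$. By Lemma B.2, the resulting linear map $\hat T_j$ satisfies
$$\|(\hat T_j-T_j)[S]\|\le\mathsf p\|S\|.\tag{11}$$

On a transition of group $j$, let
$$X=\alpha A_j(y)\psi,\qquad Z=X-\hat T_j[\alpha\psi\psi^\top].$$
Put $S_j=\Lambda^{-1/2}\Sigma_j\Lambda^{-1/2}$ and $\hat S_j=\Lambda^{-1/2}\hat\Sigma_j\Lambda^{-1/2}$. The routine returns
$$\Gamma=\hat\nu(ZZ^\top)+2I,\qquad \hat u=\sum_j\hat T_j[\hat S_j]+\Gamma^{1/2}\,\hat\nu(\Gamma^{-1/2}Z),$$
where the matrix answer is symmetrized. This is a one-step correction of the kind used in semiparametric estimation (Bickel et al., 1993).

**Lemma B.3 (Next-state weighted regression).** *Define*
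$$G_e(f)=\nu\big(\alpha^2\omega_j(y)^2f(y)^2\,M(y)^{-1}\phi\phi^\top M(y)^{-1}\big).$$
*Then $\Gamma\succeq I$ and $\operatorname{tr}(\Lambda G_e(f))\le\mathsf p$. Moreover, at every state–action pair,*
$$|\psi^\top\hat u-\mathbb P_hf|\le4\kappa\sqrt d\,\|\psi\|_\Gamma,\qquad \|\psi\|_\Gamma^2\le2\|\phi\|^2_{G_e(f)}+5\|\psi\|^2 .$$

*Proof.* We have $\nu(XX^\top)=\Lambda^{1/2}G_e(f)\Lambda^{1/2}$. Its trace is at most $\mathsf p$, because (10) gives $\nu(\alpha\|\psi\|^2)\le2d$.

Linearity of the kernel gives $\mathbb E[X\mid x,a]=T_j[\alpha\psi\psi^\top]$. Hence
$$Z=\big(X-\mathbb E[X\mid x,a]\big)+(T_j-\hat T_j)[\alpha\psi\psi^\top].\tag{12}$$
By (11), the last term has norm at most $\mathsf p\,\alpha\|\psi\|^2$. By (8), its squared norm has $\nu$-integral at most $\mathsf p\gamma^2\le1$. Consequently,
$$\|Z\|\le\mathsf p\gamma,\qquad \nu(ZZ^\top)\preceq2\nu(XX^\top)+2I .$$
By (7), the estimate of $\nu(ZZ^\top)$ has operator-norm error at most $1$. Thus
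$$\nu(ZZ^\top)+I\preceq\Gamma\preceq2\nu(XX^\top)+5I .$$
This proves the claims about $\Gamma$. It also shows that each coordinate $g$ of $\Gamma^{-1/2}Z$ has $\nu(g^2)\le1$ and $\|g\|_\infty\le1/q$. Each coordinate is therefore answered within $2\kappa$.

Let $u^*=\Lambda^{1/2}\int f\,d\mu$, so that $\mathbb P_hf=\psi^\top u^*$. Since $\sum_j\omega_j\hat\Sigma_j=M-\lambda I$,
$$\sum_jT_j[\hat S_j]=u^*-\rho,\qquad \rho=\lambda\int f\,\Lambda^{1/2}M^{-1}d\mu,\qquad\|\rho\|\le\sqrt\lambda\,H\sqrt d=\sqrt d .$$
By (12), $\nu(Z)=\sum_j(T_j-\hat T_j)[S_j]$. Combining these identities,
$$\hat u-u^*=\Gamma^{1/2}(\hat\nu-\nu)(\Gamma^{-1/2}Z)+\sum_j(T_j-\hat T_j)[S_j-\hat S_j]-\rho .$$
The middle term has norm at most $\mathsf p\gamma\le1$, by (9) and (11). So $\|\hat u-u^*\|_{\Gamma^{-1}}\le2\kappa\sqrt d+1+\sqrt d\le4\kappa\sqrt d$. Cauchy–Schwarz completes the proof. ∎

*Proof of Lemma 4.1.* Suppose that $0\le V^i_{h+1}\le H-h$. By Lemmas B.2 and B.3, $c+\psi^\top(\hat r+\hat u_c)$ is within $b^i_{h,c}$ of $r_h^i+\mathbb P_hV^i_{h+1}$ for every $c$. The latter function takes values in $[0,H-h+1]$. This gives the first claim and $0\le V_h^i\le H-h+1$, so backward induction applies.

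Since $\pi_h^e(x)$ is an equilibrium of the stage game,
$$V_h^i(x)=\max_{a_i}\mathbb E_{a_{-i}\sim\pi^e_{-i,h}(x)}Q_h^i(x,a)\ge\max_{a_i}\mathbb E_{a_{-i}\sim\pi^e_{-i,h}(x)}(r_h^i+\mathbb P_hV^i_{h+1})(x,a).$$
By backward induction, $V_1^i$ dominates the best-response value against $\pi^e_{-i}$. Finally,
$$V_1^i(s_o)-V_1^{i,\pi^e}(s_o)=\mathbb E_{\pi^e}\sum_h(Q_h^i-r_h^i-\mathbb P_hV_{h+1}^i)(x_h,a_h)\le\mathbb E_{\pi^e}[g^i].\qquad∎$$

**Lemma B.4 (Weights).** *A transition of group $j$ satisfies $\alpha\,\mathbb E[\omega_j(y)^2\mid x,a]\le2$. In every epoch,*
$$\mathbb E_{\pi^e}\sum_h\frac{\mathbf 1\{\|\psi_h\|\le\gamma\}}{\alpha_{e,h}}\le16H .$$

*Proof.* Let $v(x,a)=\mathbb E[(W_e(y)-c_e(x))^2\mid x,a]$. Lemma B.2 gives $v\le\bar v\le v+2\beta H^2\|\psi\|$. Since $|W_e-c|\le H$, we have $\omega_j^2\le2+2(W_e-c)^2/H$. The first claim follows from $\alpha\le(1+v/H)^{-1}$.

Write $V_h=V_h^{i_e}(x_h)$ along a trajectory of $\pi^e$. By Lemma 4.1, this is a supermartingale with values in $[0,H]$, and $V_{H+1}=0$. The identity
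$$(V_{h+1}-V_h)^2=V_{h+1}^2-V_h^2+2V_h(V_h-V_{h+1})$$
then gives $\mathbb E\sum_h(V_{h+1}-V_h)^2\le2H^2$. Therefore $\mathbb E\sum_hv\le4H^2+2H\le6H^2$.

If $\|\psi\|\le\gamma$, then $\bar v\le v+H$, and so $1/\alpha\le2(2+v/H)$. Summing over $h$ proves the second claim. ∎

*Proof of Lemma 4.2.* Fix $y$. By the definition of $\omega$,
$$\sum_c(W_e(y)-c)^2\hat\Sigma_{e,c}\preceq H^{3/2}\big(M_{e+1}(y)-M_e(y)\big).$$
By (9) and $\omega\le2H$, we have $0\preceq M_{e+1}-M_e\preceq\Lambda_e\preceq M_e$. For $0\preceq S\preceq I$, we have $S\preceq2(I-(I+S)^{-1})$. It follows that, for every $e'$,
$$\sum_{e>e'}M_e^{-1}(M_{e+1}-M_e)M_e^{-1}\preceq2\sum_{e>e'}(M_e^{-1}-M_{e+1}^{-1})\preceq2\Lambda_{e'}^{-1}.$$

Expand $G_e$ as a sum over $e'<e$, and exchange the two sums. The preceding displays hold for each $y$, so
$$\sum_{e,c}\operatorname{tr}\big(G_e(W_e-c)\hat\Sigma_{e,c}\big)\le2H^{3/2}\sum_{e'}\nu_{e'}\big(\alpha^2\omega_j(y)^2\|\phi\|^2_{\Lambda_{e'}^{-1}}\big)\le20H^{3/2}d\iota .$$
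The last inequality uses Lemma B.4 and (10).

Replacing $\hat\Sigma_{e,c}$ by $\Sigma_{e,c}$ changes the left side by at most $\mathsf p\gamma\le1$, by (9) and Lemma B.3. The last bound of Lemma B.3, together with (10), now gives
$$\sum_e\nu_e(\alpha_eb_e^2)\le\beta^2\big(42H^{3/2}+25\big)d\iota\le67\beta^2H^{3/2}d\iota.\qquad∎$$

### B.2 Proof of Theorem 3.1

Since $0\le g^i\le H^2$, inequality (1) gives $|\hat\nu_e(g^i)-\nu_e(g^i)|\le\nu_e(g^i)/2+\mathsf p$. The choice of $i_e$ implies $\max_i\nu_e(g^i)\le3\nu_e(g^{i_e})+\mathsf p$. By Lemma 4.1,
$$\operatorname{Regret}(K)\le3(L+1)\big(\mathrm{(I)}+\mathrm{(II)}\big)+\mathsf p,$$
where
$$\mathrm{(I)}=H\sum_{e,h}\nu_e(\mathbf 1\{\|\psi_h\|>\gamma\}),\qquad \mathrm{(II)}=2\sum_{e,h}\nu_e(b_{e,h}\mathbf 1\{\|\psi_h\|\le\gamma\}).$$

If $\|\psi_h\|>\gamma$, then $\alpha_h^0\|\psi_h\|^2\ge\gamma^2/2$. Lemma B.1 therefore gives $\mathrm{(I)}\le E/\gamma^2$.

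By Cauchy–Schwarz and Lemmas B.4 and 4.2,
$$\mathrm{(II)}\le2\sqrt{16HN}\,\sqrt{67\beta^2H^{5/2}d\iota}\le C\kappa\,dH^{7/4}\sqrt{N\iota}.$$

Finally, $(L+1)\sqrt N\le\sqrt{(L+1)K}+L+1$. The theorem follows from $\kappa=O(\iota^2)$, $L=O(\iota)$ and $1/\gamma\le(ndH\iota)^C$. ∎

## C Proving Theorem 3.2

Throughout, $H$ is sufficiently large. Set
$$m=\lfloor\sqrt H/2\rfloor,\quad T=m^2,\quad J=2\lceil3\log_2H\rceil,\quad R=\Big\lfloor\frac m{100J}\Big\rfloor,\quad p=\frac1{100T},$$
$$D=\Big\lfloor\frac d{2J}\Big\rfloor,\qquad N_0=\Big\lceil\frac K{R-1}\Big\rceil,\qquad \eta=\frac{c_0D}{m\sqrt{N_0}},\qquad \epsilon_*=\frac{\eta HT}{10^4J},$$
where $c_0$ is a small absolute constant. Then $\epsilon_*\asymp dH^{7/4}/(\sqrt K\log^{5/2}H)$. The hypotheses also give $D\ge H^2$, $\eta\le H^{-12}$ and $\epsilon_*\le H^{-10}$.

### C.1 The construction

**Codewords and keys.** Write $\langle z,\xi\rangle=z^\top\xi/D$. A *key* is an element $s=(s(1),\dots,s(J))$ of $[m]^J$. Choose a prime field $\mathbb F$ with $H^3m^{2J}\le|\mathbb F|\le2H^3m^{2J}$, and an injection $\operatorname{enc}:[R]\times[m]^J\to\mathbb F$.

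Greedy packing and Hoeffding's inequality give at least $e^{D/8}$ vectors in $\{\pm1\}^D$ with pairwise products $\langle z,\xi\rangle\le1/2$. Since $\log|\mathbb F|=O(\log^2H)$, we can keep a subset $\mathcal Z$ whose size is a power of $|\mathbb F|$ and at least $e^{D/10}$.

Identify $\mathcal Z$ with a space $\mathbb F\times\mathbb F^{D'}$, and write its elements as $z=(z^0,z')$. Define $F:\mathcal Z^J\to\mathbb F$ by
$$F(z_1,\dots,z_J)=\sum_{u=1}^Jz_u^0+\sum_{l=1}^{J/2}z'_{2l-1}\cdot z'_{2l}.$$
For uniform inputs, $F$ is uniform and independent of any $J-1$ of the inputs.

**Hidden parameters.** Let $s_0=(1,\dots,1)$. Independently for each $u\in[J]$, draw $s_1(u),\dots,s_R(u)$ uniformly without replacement from $\{2,\dots,m\}$.

The game has hidden vectors $\xi_{t,u,y}\in\mathcal Z$, indexed by $(t,u,y)\in[T]\times[J]\times[m]$. Put $\xi_t(s)=(\xi_{t,u,s(u)})_{u\in[J]}$. Under the law $\mathbf P_c$, these vectors are i.i.d. uniform, conditioned on
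$$F(\xi_t(s_l))=\operatorname{enc}(l+1,s_{l+1})\qquad\text{for all }t\in[T],\ 0\le l<c.\tag{13}$$
Different constraints involve disjoint sets of vectors. The distribution in the theorem is $\mathbf P_R$.

Call an instance *sound* if $F(\xi_t(s))$ lies outside the range of $\operatorname{enc}$ for all $t$ and all $s\notin\{s_0,\dots,s_{R-1}\}$. Such a key uses at most $J-1$ vectors from each constraint, so $F(\xi_t(s))$ is uniform. An instance therefore fails to be sound with probability at most $TRm^{2J}/|\mathbb F|\le1/H$.

**States and agents.** The states are the main state $s_o$, the gates $(u,y)\in[J]\times\{0,\dots,m\}$, a waiting state, and an absorbing sink. Block $t\in[T]$ consists of the main state at step $2t-1$ and the gates at step $2t$. The blocks form $m$ consecutive *batches* of $m$ blocks each.

There are three kinds of agents.

- A single *solver* chooses $z\in\mathcal Z^J$.
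- Each block has two *selectors*. The first chooses a *request* $(c,s)$, where $0\le c<R$ and $s$ is a key. The second chooses a request or the action "idle".
- Each block has a lower, a middle and an upper *reader* for every index $(c,u,j)\in[R-1]\times[J]\times[m]$. Each reader chooses a bit.

Let $n_0$ be the number of readers in a block, and let $\varsigma=1/(3m)$. In the $l$-th block of a batch, the lower, middle and upper readers have thresholds $(3l-2)\varsigma$, $(3l-1)\varsigma$ and $3l\varsigma$. The total number of agents is $n\le H^2/100$.

**Transitions.** At each state of a block, a *detour* occurs with probability $p$. A reader of that block is then drawn uniformly. If its bit is $0$, the game moves to the sink. If its bit is $1$, the game waits until the batch is over and resumes at the main state.

If there is no detour, the transitions are as follows.

- At the main state of block $t$, let $s$ be the first selector's key. Draw $u\in[J]$ uniformly. Move to $(u,y)$, for $y\in[m]$, with probability
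$$P^0(y\mid s(u))-\eta\langle z_u,\xi_{t,u,y}\rangle,\qquad P^0(y\mid j)=\begin{cases}p,&y=j,\\ 1/(2m),&y\ne j.\end{cases}$$
The remaining probability goes to $(u,0)$. Its unperturbed value $P^0(0\mid j)$ is at least $1/2$.
- At a gate $(u,y)$, move to the sink if the second selector plays a request whose key satisfies $s(u)=y$. Otherwise move to the main state.

After step $2T$, the main state is absorbing. All unspecified transitions lead to the sink.

**Decoding and ballots.** Given the bits of the middle readers, call level $c\in[R-1]$ *set* if, for each $u$, exactly one $j$ has bit $1$. These values of $j$ form a key. Level $0$ is always set, with key $s_0$. The *decoded request* consists of the largest $c$ for which levels $0,\dots,c$ are all set, together with the key of level $c$.

At the main state of a block, the first selector's request $(c,s)$ and the solver's action $z$ cast a *ballot*. If $F(z)=\operatorname{enc}(c+1,s')$ for some $s'$, the ballot is a *vote* for $s'$ at level $c+1$. Otherwise it is a *veto* at level $c$.

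The $(c,u,j)$-*score* of a ballot is $+1$ for a level-$c$ vote whose key has $s'(u)=j$. It is $-1$ for any other ballot at level $c$, and $0$ for ballots at other levels.

**Rewards.** Unspecified rewards are zero.

- The solver receives $1$ at the main state at every step after $2T$.
- The first selector receives $1$ at the main state of its block if it plays the decoded request.
- The second selector receives $1$ at a gate of its block if it plays the following target. The target is the decoded request if the lower and upper readers agree on every index, and "idle" otherwise.
- A reader with threshold $\tau$ receives $p\tau/n_0$ at each state of its block at which it plays $0$. At the main state of every block in a later batch, it receives the ballot's score for its own index.

Decoding always uses the bits played at the current step. To place the readers' rewards in $[0,1]$, replace $r$ by $(1+r)/2$ everywhere. This halves their incentives; we quote their values before the rescaling.

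**Linearity.** Let $\mathcal P_h^0$ be the known kernel obtained by setting $\eta=0$. Take
$$\phi(x,a)=\frac1{\sqrt3}\left(\frac{(\mathcal P_h^0(\cdot\mid x,a))_h}{\sqrt H},\ \frac{(r^i_h(x,a))_{i,h}}{\sqrt{nH}},\ \frac{z\,\mathbf 1\{x=s_o\}}{\sqrt{JD}}\right).$$
It has norm at most $1$ and $H|\mathcal S|+nH+JD\le d$ coordinates; pad it with zeros. Kernels and rewards are linear in $\phi$, with $\|\theta_h^i\|=\sqrt{3nH}\le\sqrt d$ and $\int\|\mu_h\|\le\sqrt{3H}\,|\mathcal S|+1\le\sqrt d$.

### C.2 Approximate equilibria reveal the last key

For a policy $\pi$, let $\mathcal K(\pi)$ be the set of keys $s$ such that, at the main state of some block, the solver plays $F(z)=\operatorname{enc}(R,s)$ with probability at least $1/4$. This set depends only on $\pi$, and $|\mathcal K(\pi)|\le4T$.

**Lemma C.1.** *In a sound instance, $\operatorname{Gap}(\pi)\le\epsilon_*$ implies $s_R\in\mathcal K(\pi)$.*

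*Proof.* Let $\rho_t$ be the probability of reaching the main state of block $t$. All readers of a batch with index $(c,u,j)$ have the same value at the main state that follows the batch. Call this value the batch's *tally* $w(c,u,j)$.

For fixed $(c,u)$, at most one tally is positive, because the scores of two distinct values of $j$ sum to at most zero. At each state of its block, a reader's advantage of bit $1$ over bit $0$ is exactly $(p/n_0)(w-\tau)$. Call the reader *decided* if $|w-\tau|\ge\varsigma/2$. Let $\mathsf q_t$ be the request decoded from the bits $\mathbf 1\{w>\tau\}$ for the middle thresholds of block $t$.

*Step 1: all blocks are reached.* Suppose that $\rho_t\ge1/2$. Every state of block $t$ is then reached with probability at least $p/(8J)\ge H^{-2}$. By considering a deviation at a single state, we see that an agent's expected disadvantage there is at most $\epsilon_*H^2\le H^{-8}$.

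A decided reader has a rescaled incentive of at least $H^{-3}$, and $n_0\le H$. So at each state of the block, all decided readers play $\mathbf 1\{w>\tau\}$ except with probability $H^{-4}$.

Suppose a selector's target lies in a given set of at most two actions, except with probability $H^{-4}$. Every action outside that set then has disadvantage at least $1/3$. The selector therefore plays in the set, except with probability $H^{-4}$.

Up to an error probability of $H^{-3}$ at each state, there are two cases.

- All middle readers are decided. The first selector plays $\mathsf q_t$, and the second plays $\mathsf q_t$ or "idle".
- Some middle reader is undecided. Its lower and upper companions are decided and disagree, so the second selector plays "idle".

In both cases, whatever the solver does, the game passes to the next main state with probability at least
$$1-2p-(p+\eta)-2H^{-3}\ge1-4p .$$
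By induction, $\rho_t\ge0.96$ for all $t\le T+1$. The same bound holds after any deviation by the solver. Moreover, the solver's value at each of these main states is at least $0.96(H-2T)\ge0.48H$.

*Step 2: the solver usually answers the request.* Call a block *clean* if every tally is at distance at least $3\varsigma/2$ from its middle threshold. The excluded open intervals are positive, and they are disjoint within a batch. A batch has at most $RJ$ positive tallies, so at most $mRJ\le T/100$ blocks are unclean.

In a clean block, all readers are decided and the three readers of each index agree. Both selectors thus play $\mathsf q_t=(c,s)$, up to the error above, and the detour has the same value at all gates. Let $V$ be the solver's value at the gates, and $V^+\ge0.48H$ its value at the next main state. Then
$$\big|V(u,0)-V(u,y)-(1-p)V^+\mathbf 1\{y=s(u)\}\big|\le2H^{-2}.$$
The advantage of $z^*=\xi_t(s)$ over any $z\ne z^*$ is therefore
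$$\frac{(1-p)\eta}J\sum_{u\in[J],\,y\in[m]}\langle z_u^*-z_u,\xi_{t,u,y}\rangle\big(V(u,0)-V(u,y)\big)\ge\frac{\eta H}{5J}.$$
Here we used $\langle z_u^*-z_u,z_u^*\rangle\ge1/2$ whenever $z_u\ne z_u^*$.

Let the solver deviate to $z^*$ in every clean block. The performance-difference identity and Step 1 give
$$\epsilon_*\ge\frac{\eta H}{10J}\sum_{t\text{ clean}}\Pr\nolimits_\pi(z\ne z^*\text{ at block }t).$$
The sum is thus at most $T/1000$.

*Step 3: counting ballots.* Give each outcome at the main state of block $t$ a weight equal to $\rho_t$ times its probability. The total weight is at least $T/2$, and each batch carries weight at most $m$.

Every trajectory that reaches a later batch passes through the main state following the current batch. Hence a tally equals the weighted score of all later batches, divided by a number in $[0.96,1]$.

Call an outcome *honest* if its block is clean, the first selector plays $\mathsf q_t$, and the solver plays $z^*$. By Step 2, the dishonest outcomes have total weight $Y\le T/50$. By (13) and soundness, the honest ballot for a request $(c,s)$ is a vote for $s_{c+1}$ if $s=s_c$, and a veto otherwise. In particular, there are no honest vetoes at level $0$.

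At level $c$, let $A_c$, $B_c$ and $Y_c$ be the weights of honest votes, honest vetoes and dishonest ballots. Fix $1\le c<R$.

If $B_c>0$, consider the earliest batch with an honest veto at level $c$. A key other than $s_c$ is decoded there, so $w(c,u,j)>0$ for some $u$ and some $j\ne s_c(u)$. All positive contributions to this tally are dishonest, and all later honest vetoes at level $c$ count against it. Hence
$$B_c\le Y_c+m .$$

If $A_c>0$, consider the earliest batch with an honest vote at level $c$. Level $c$ is not set in the block casting that vote. Since at most one tally is positive for each $u$, there is a $u$ for which no tally exceeds the threshold. Thus $w(c,u,s_c(u))\le1$, and
$$A_c\le B_c+Y_c+m+1 .$$

Both inequalities are trivial when their left sides vanish. Together they give $A_c+B_c\le3Y_c+4m$. Summing over $1\le c<R$,
$$A_R\ge T/2-4Y-4mR\ge T/4 .$$
Some block therefore votes for $s_R$ at level $R$ with probability at least $1/4$. ∎

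### C.3 The keys must be learned in order

We condition on the learner's internal randomness. If necessary, we let it play additional episodes until it has played $(R-1)N_0\ge K$. Let $\mathcal H_c$ be the history of the first $cN_0$ episodes. Let $\varepsilon_c$ be the total variation distance between the laws of $(s_1,\dots,s_R,\mathcal H_c)$ under $\mathbf P_c$ and $\mathbf P_{c+1}$. Clearly $\varepsilon_0=0$.

**Lemma C.2.** *For $1\le c<R$, we have $\varepsilon_c\le\varepsilon_{c-1}+1/H$.*

*Proof.* An episode *targets* $\xi_{t,u,y}$ if it visits the main state of block $t$ and the first selector's key there satisfies $s(u)=y$. Call the vectors $\xi_{t,u,s_c(u)}$ *critical*. Within each block, group them into the pairs $u\in\{2l-1,2l\}$.

*Step 1: each block has a rarely targeted pair.* Under $\mathbf P_{c-1}$, condition on $s_1,\dots,s_{c-1}$ and $\mathcal H_{c-1}$. The coordinates of $s_c$ are then independent, and each is uniform on at least $m/2$ values.

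For each $(t,u)$, at most $R$ vectors have been targeted more than $N_0$ times. Within a block, the critical pairs contain such a vector independently, each with probability at most $1/2$. So, except with probability $T2^{-J/2}\le H^{-2}$, every block has a pair containing no such vector.

Passing to $\mathbf P_c$ adds at most $\varepsilon_{c-1}$ to this failure probability. Outside the failure event, both vectors of each of these pairs are targeted at most $2N_0$ times in $\mathcal H_c$.

*Step 2: rarely targeted vectors remain uncertain.* Work under $\mathbf P_c$, and condition on the keys and all noncritical vectors. The critical vectors are i.i.d. uniform. Each transition probability involves at most one of them, so they remain independent given $\mathcal H_c$.

Fix a critical vector $\xi_{t,u,y}$, and let $\varpi$ be its posterior. Conditioning also on the other critical vectors does not change $\varpi$. Let $\mathcal L_\xi$ be the probability of the history when this vector equals $\xi$. The kernels remain valid for all $\xi\in[-201,201]^D$, with probabilities within a factor $2$ of their unperturbed values.

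Let $X$ be the sum of $P^0(y'\mid s(u))^{-2}$ over the episodes that move from the main state of block $t$ to a gate $(u,y')$ with $y'\in\{0,y\}$. Here $s$ is the key played in that episode. The increments of $X$ are at most $p^{-2}$. Their conditional means are at most $2/p+4$ in episodes that target the vector, and at most $4m+4$ in other episodes.

By the martingale form of the last inequality in (4), except with probability $H^{-4}$, $X$ is at most twice the sum of these means plus $4p^{-2}\log H$. For a vector targeted at most $2N_0$ times, this gives
$$X\le CN_0m^2.\tag{14}$$

Let $\zeta$ be uniform on $[-200,200]^D$. For any fixed history, $\langle z_u,\zeta\rangle$ has mean zero and variance at most $200^2/D$ in each episode. Jensen's inequality and the bound $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ give, for every $\xi\in\mathcal Z$,
$$\mathbb E_\zeta\,\mathcal L_{\xi+\zeta}\ge\mathcal L_\xi\exp(-C\eta^2X/D).$$
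On (14), the exponential factor is at least $e^{-D/200}$, provided $c_0$ is small enough.

Let $\bar{\mathcal L}$ be the average of $\mathcal L_\xi$ over $[-201,201]^D$. Comparing densities gives $\mathbb E_\zeta\mathcal L_{\xi+\zeta}\le e^{D/200}\bar{\mathcal L}$. Hence $\max_{\xi\in\mathcal Z}\mathcal L_\xi\le e^{D/100}\bar{\mathcal L}$ on (14). Summing over histories,
$$\mathbb E\big[\|\varpi\|_\infty\mathbf 1_{(14)}\big]=\frac1{|\mathcal Z|}\sum_{\mathcal H_c\text{ satisfying }(14)}\ \max_{\xi\in\mathcal Z}\mathcal L_\xi\le\frac{e^{D/100}}{|\mathcal Z|}.$$

Apply Markov's inequality and take a union bound over the $TJ\le H^2$ critical vectors. Together with Step 1, this shows that, except with probability $\varepsilon_{c-1}+3H^{-2}$, every block has a critical pair whose posteriors satisfy
$$\|\varpi\|_\infty,\ \|\varpi'\|_\infty\le e^{D/40}/|\mathcal Z|.\tag{15}$$

*Step 3: the next constraints cannot be detected.* Let $\chi$ be a nontrivial additive character of $\mathbb F$. The matrix with entries $\chi(z^0+\xi^0+z'\cdot\xi')$, for $z,\xi\in\mathcal Z$, is the tensor product of a rank-one matrix and a Fourier matrix. Its operator norm is $\sqrt{|\mathbb F||\mathcal Z|}$.

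On (15), posterior independence therefore gives
$$\big|\mathbb E_{\rm post}\,\chi(F(\xi_t(s_c)))\big|\le\sqrt{|\mathbb F||\mathcal Z|}\,\|\varpi\|_2\|\varpi'\|_2\le\sqrt{|\mathbb F|}\,e^{-D/40}.$$
By Fourier inversion, each value of $F(\xi_t(s_c))$ has posterior probability at least $(1-|\mathbb F|^{3/2}e^{-D/40})/|\mathbb F|$.

The density of $\mathbf P_{c+1}$ with respect to $\mathbf P_c$ is $|\mathbb F|^T$ times the indicator of the $T$ new constraints. On (15), its conditional expectation given the keys, the noncritical vectors and $\mathcal H_c$ is at least
$$1-T|\mathbb F|^{3/2}e^{-D/40}\ge1-H^{-2}.$$
The total variation distance is the expected positive part of one minus the density. Thus $\varepsilon_c\le\varepsilon_{c-1}+4H^{-2}\le\varepsilon_{c-1}+1/H$. ∎

### C.4 Proof of Theorem 3.2

The policy $\hat\pi$ is a function of $\mathcal H_{R-1}$. Under $\mathbf P_{R-1}$, given this history and the earlier keys, $s_R$ is uniform on at least $(m/2)^J$ keys. Lemma C.2 gives $\varepsilon_{R-1}\le R/H$, so
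$$\mathbf P_R\big(s_R\in\mathcal K(\hat\pi)\big)\le4T(m/2)^{-J}+R/H .$$
By Lemma C.1 and the bound on unsound instances,
$$\mathbf P_R\big(\operatorname{Gap}(\hat\pi)\le\epsilon_*\big)\le4T(m/2)^{-J}+(R+1)/H\le\tfrac12 .$$
This proves the first claim. Applying it to each of $\pi^1,\dots,\pi^K$ shows that the expected regret under $\mathbf P_R$ is at least $K\epsilon_*/2$. Some game in the support attains at least this value. ∎
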